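# Minimax Regret and a Curse of Dimensionality for Online Contextual Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players can learn an equilibrium of an unknown $m\times k$ zero-sum game at a cost that grows with $m+k$ rather than $mk$. A single agent can learn payoffs that are linear in a $d$-dimensional context at a cost that grows with $d$. Can both economies be had at once? We show that they cannot. For the online contextual matrix games of Xiang, Wang and Cai (2026), the minimax cumulative Nash gap over $T$ rounds is
$$
\min\Big\{T,\ \ (m+k)^{\frac1{d+1}}\,T^{\frac d{d+1}},\ \ \sqrt{mkdT}\Big\},
$$
up to logarithmic factors and for all values of the parameters. The middle term is a nonparametric rate. Until there are enough data to estimate every entry, a linear game is as hard as a bandit with arbitrary Lipschitz rewards. For fixed $d$, the lower bound holds under every bounded covariate distribution whose density is bounded below on a ball, even when all slopes are known. In particular, a single scalar covariate raises the long-run regret from $\sqrt{(m+k)T}$ to $\sqrt{mkT}$.

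## 1 Introduction

A hotel that chooses among $m$ prices, against a rival that chooses among $k$, faces $mk$ possible outcomes. If demand never changes, most of these outcomes need not be studied, because only the responses to the rival's equilibrium behavior matter. Now let profits depend linearly on a covariate such as booking lead time. The number of unknown coefficients merely doubles. However, the equilibrium moves with the covariate, and each new equilibrium can make a different part of the payoff table relevant. This paper measures the statistical cost of that movement.

Xiang, Wang and Cai (2026) formalized this setting as an **online contextual matrix game**. Their algorithm, OnGameLearn, has cumulative Nash gap $\widetilde O_p(\sqrt{mk}\,T^{3/4})$, both without and with contexts (their Theorems 8 and 16). They do not give a lower bound.

The two neighboring problems are well understood. Write $n=\max\{m,k\}$. Without contexts, Hait et al. (2026) obtained a gap of $\widetilde O(n^2/\sqrt t)$ in round $t$. Zhang (2026) improved this to the optimal $\widetilde O(\sqrt{n/t})$, which gives regret $\widetilde O(\sqrt{nT})$. Abe, Ariu and Wang (2026) showed that order $\sqrt T$ is necessary even with a unique fully mixed equilibrium. Without an opponent, a linear contextual bandit with $n$ arms and $d$ coefficients per arm has regret $\widetilde O(\sqrt{ndT})$ (Chu et al., 2011).

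With both contexts and an opponent, $\sqrt T$ regret follows from optimistic self-play (Bai and Jin, 2020; Xie et al., 2020) or from regression-based methods (Saha and Krishnamurthy, 2022). In the present model, these methods pay for all $mk$ entries. Sharp bounds are available for linear Markov games with arbitrary feature maps (Li et al., 2026), but the lower bound there is inherited from a single-agent problem. Making one player passive in the present model cannot give more than $\widetilde O(\sqrt{ndT})$. To our knowledge, no stronger lower bound was known for it.

The question left open is therefore: *must players who face a linear context pay for every pair of actions?*

**Contributions.** We give three results.

First, we construct *guarded games*, in which a low-dimensional context steers the equilibrium through many columns, each hiding its own best response. With an intercept and $d-1$ continuous covariates, they force regret of order $\min\{T,\ n^{1/(d+1)}T^{d/(d+1)},\ \sqrt{mkT}\}$. For large $T$, this exceeds the single-agent bound by a factor $\sqrt{\min\{m,k\}}$. This lower bound is our main result.

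Second, we make the lower bound uniform in $d$ and match it up to logarithmic factors. The upper bound extends the method of Zhang (2026) to contexts.

Third, we determine how far the guarantee for OnGameLearn can be improved. The factor $T^{3/4}$ can be lowered to $\sqrt T$, and then $\sqrt{mk}$ is optimal. If $T^{3/4}$ is kept, we find the smallest power of the number of actions that can accompany it.

Section 2 sets up the problem. Section 3 describes the hard games and the algorithm, Section 4 states the results, and Section 5 concludes. The supplementary material contains all proofs.

## 2 Framework

**Notation and Preliminaries.** We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $\mathbb I$ for an indicator. Throughout, $m,k\ge2$ and $d,T\ge1$, and
$$
n=\max\{m,k\},\qquad \Lambda=12\log(mkT).
$$
The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. The map $\operatorname{clip}$ projects a real number onto $[-\frac12,\frac12]$.

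### 2.1 Online Contextual Zero-sum Matrix Games

In round $t$, a context $z_t\in\mathbb R^d$ is drawn from $\mathcal P_z$, independently of the past. The players use policies $x_t(\cdot)$ and $y_t(\cdot)$ determined by their common history, and independently draw $i_t\sim x_t(z_t)\in\Delta_m$ and $j_t\sim y_t(z_t)\in\Delta_k$. Both observe the two actions and the row player's loss
$$
r_t=M(z_t)_{i_tj_t}+e_t,\qquad M(z)_{ij}=z^\top\beta^{ij}.
$$
Given the past, the context and the actions, $e_t$ is centered and $1$-sub-Gaussian. Our lower bounds use standard Gaussian noise and allow randomized algorithms.

**Assumption 2.1 (Boundedness).** The support $\mathcal Z$ of $\mathcal P_z$ is compact, $\mathbb E(zz^\top)$ is positive definite, and $|M(z)_{ij}|\le1$ on $\mathcal Z$.

This is Assumption 4.3 of Xiang, Wang and Cai (2026), together with a normalization of the payoffs.

### 2.2 Minimax Nash-gap Regret

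The Nash gap and the regret are
$$
\operatorname{Gap}_A(x,y)=\max_j\,(A^\top x)_j-\min_i\,(Ay)_i,\qquad
\operatorname{Reg}(T)=\sum_{t=1}^T\operatorname{Gap}_t,
$$
where $\operatorname{Gap}_t=\operatorname{Gap}_{M(z_t)}(x_t(z_t),y_t(z_t))\in[0,2]$. As a function of $A$, the gap is positively homogeneous and $2$-Lipschitz in the entrywise maximum norm.

Let $\mathfrak R_T(\mathcal P_z)$ be the infimum, over algorithms that know $\mathcal P_z$ and $T$, of the worst-case value of $\mathbb E\operatorname{Reg}(T)$ under Assumption 2.1. Let $\mathfrak R_T(m,k,d)$ be its supremum over $\mathcal P_z$. Section A.2 treats unknown $\mathcal P_z$. Our rates are
$$
\psi=\min\big\{T,\ n^{\frac1{d+1}}T^{\frac d{d+1}},\ \sqrt{mkdT}\big\},\qquad
\psi_0=\min\big\{T,\ n^{\frac1{d+1}}T^{\frac d{d+1}},\ \sqrt{mkT}\big\}.
$$
They differ by at most a factor $\sqrt d$.

## 3 Proposed Construction and Method

### 3.1 Guarded Games

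For lower bounds we assume $m\ge k$. This loses nothing, since replacing $M$ by $-M^\top$ exchanges the players.

The idea is to assign one column to each small cell of contexts, and to hide a slightly better row in that column. The column player must then be kept in the assigned column. For this purpose each cell gets a *guard* row, which penalizes every other column while the context lies in that cell.

**Layouts.** A layout consists of integers $1\le K\le k/2$ and $Q\ge1$, numbers $\gamma\in(0,\frac16]$ and $\kappa>0$, and the following objects:

- linear functions $\chi_1,\dots,\chi_Q$ whose restrictions to $\mathcal Z$ are the indicators of a partition;
- linear functions $S_{ab}=-S_{ba}$, for $a,b\in[K]$, with $|S_{ab}|\le\frac12$ on $\mathcal Z$;
- cells $C_{aw}\subseteq\{z\in\mathcal Z:\chi_w(z)=1\}$, for $a\in[K]$ and $w\in[Q]$, such that
$$
\mathcal P_z(C_{aw})\ge\frac{\kappa}{KQ},\qquad S_{ab}(z)\le-3\gamma\quad\text{for }z\in C_{aw},\ b\ne a. \tag{1}
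$$

These conditions make the cells disjoint. On a first reading, take $Q=1$ and let $\chi_1$ be the intercept.

**Payoffs.** There are $N=\max\{2,\lceil m/2\rceil\}$ *candidate* rows and $K$ guard rows. For $\theta\in\{0,1,\dots,N\}^{K\times Q}$ and a column $b\in[K]$, set
$$
M_\theta(z)_{ib}=-\gamma\sum_{w=1}^Q\chi_w(z)\,\mathbb I\{\theta_{bw}=i\}\quad(i\in[N]),\qquad
M_\theta(z)_{N+a,\,b}=S_{ab}(z)\quad(a\in[K]). \tag{2}
$$
All other entries of the first $K$ columns are $0$. All entries of the remaining columns are $-\frac12$. If $m\ge3$, then $N+K\le m$. If $m=2$, then $K=1$ and we omit the guard. In every layout, $\sum_w\chi_w=1$ on $\mathcal Z$, so constant entries are linear in $z$.

**Guards on a grid.** Suppose that $z$ contains covariates $u\in[-R,R]^p$, where $R\ge1$. Divide $[-1,1]^p$ into $G^p$ equal cubes, and choose $K$ distinct cube centers $c_1,\dots,c_K$. For $a\ne b$, let $\ell$ be the first coordinate in which $c_a$ and $c_b$ differ, and put
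$$
S_{ab}=\frac{\operatorname{sgn}(c_{b\ell}-c_{a\ell})}{4R}\Big(u_\ell-\frac{c_{a\ell}+c_{b\ell}}2\Big),\qquad
C_{aw}=\Big\{z\in\mathcal Z:\chi_w(z)=1,\ \|u-c_a\|_\infty\le\frac1{2G}\Big\}. \tag{3}
$$
Set $S_{aa}=0$. These functions are antisymmetric and bounded by $\frac12$. Since $|c_{b\ell}-c_{a\ell}|\ge2/G$, we have $S_{ab}\le-1/(8RG)$ on $C_{aw}$. The second condition in (1) therefore holds whenever
$$
\gamma\le\frac1{24RG}. \tag{4}
$$

The margin in (4) is proportional to the grid spacing, and this produces the Lipschitz rate. The guards are related to the representation of Lipschitz and piecewise linear functions as max–min combinations of affine functions (Evans, 1984; Ovchinnikov, 2002). Hiding one good arm is the device of Auer et al. (2002). Placing an independent problem in each cell is standard for nonparametric bandits (Rigollet and Zeevi, 2010). What is new is that a zero-sum game can realize this structure with linear payoffs.

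### 3.2 A Matching Method

Algorithm 1 plays a running average of auxiliary strategies, as in Cai et al. (2025). The adaptive averaging weights, the ratio corrections $X_i/X_i^+$ and $Y_j/Y_j^+$, and the use of these corrections to absorb variance are due to Zhang (2026). We run one copy of that scheme for every context, and feed all copies with a shared linear estimator, as Neu and Olkhovskaya (2020) do for bandits. Each context has its own step size and its own accuracy target.

**Payoff matrix estimates.** The algorithm maintains positive vectors $X(z)\in\mathbb R^m$ and $Y(z)\in\mathbb R^k$ with common total mass $s(z)\in[1,4]$. Writing $\mathbb E_z$ for integration against $\mathcal P_z$, define in each round
$$
\begin{gathered}
\Sigma_{ij}=\mathbb E_z\big[X_i(z)Y_j(z)\,zz^\top\big],\qquad v_{ij}(z)=z^\top\Sigma_{ij}^{-1}z,\\
\widehat M(z)_{ij}=\mathbb I\{i_t=i,\,j_t=j\}\;s(z_t)^2\,r_t\;z^\top\Sigma_{ij}^{-1}z_t .
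\end{gathered}\tag{5}
$$

**Algorithm 1.** All variables below are functions of $z$. Start with uniform strategies $x^0,y^0$ and with $g_0=2$. Epoch $h=0,1,\dots$ consists of the rounds $2^h\le t<2^{h+1}$ with $t\le T$.

1. At the start of epoch $h$, set $X=x^h$, $Y=y^h$, $s=1$, $U=\mathbf 1_m$, $V=\mathbf 1_k$ and $\tau=g_h/\Lambda$.
2. In each round of the epoch, do the following.

   (a) Set $\mu=U/\|U\|_1$, $\nu=V/\|V\|_1$, $\sigma_i^2=32\sum_j\nu_j^2v_{ij}$ and $\varsigma_j^2=32\sum_i\mu_i^2v_{ij}$.

   (b) Let $\alpha$ be the largest number in $[0,\min\{\tau/2,\,4-s\}]$ for which $X^+=X+\alpha\mu$ and $Y^+=Y+\alpha\nu$ satisfy
   $$
   16\alpha\sum_i\mu_i\sigma_i^2\le\tau^2\sum_j\frac{\nu_j^2}{Y_j^+},\qquad
   16\alpha\sum_j\nu_j\varsigma_j^2\le\tau^2\sum_i\frac{\mu_i^2}{X_i^+}. \tag{6}
   $$

   (c) Play $x_t=X/s$ and $y_t=Y/s$, and form $\widehat M$ by (5).

   (d) With $\eta=\alpha/\tau$, set
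   $$
   \begin{aligned}
   U_i^+&=U_i\,\frac{X_i}{X_i^+}\,\Big(1-\operatorname{clip}\big(\eta(\widehat M\nu)_i\big)\Big)\big(1+5\eta^2\sigma_i^2\big),\\
   V_j^+&=V_j\,\frac{Y_j}{Y_j^+}\,\Big(1+\operatorname{clip}\big(\eta(\widehat M^\top\mu)_j\big)\Big)\big(1+5\eta^2\varsigma_j^2\big).
   \end{aligned}
   $$
   Replace $(X,Y,U,V,s)$ by $(X^+,Y^+,U^+,V^+,s+\alpha)$.
3. At the end of the epoch, set $(x^{h+1},y^{h+1},g_{h+1})$ equal to $(X/4,Y/4,g_h/2)$ where $s=4$, and to $(x^h,y^h,g_h)$ elsewhere.

**Binned version.** For shorter horizons we group the contexts into bins. In each bin we run a separate copy of Algorithm 1 with the constant context $z\equiv1$. Section C.2 specifies the bins.

## 4 Theoretical Results

### 4.1 Lower Bounds

We begin with the bound that every layout provides.

**Theorem 1 (Nash gap in guarded games).** *Fix a layout with $32T\gamma^2\le NKQ$. Draw the coordinates of $\theta$ independently, each equal to $0$ with probability $\frac12$ and otherwise uniform on $[N]$. Then every algorithm playing $M_\theta$ satisfies*
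$$
\mathbb E\operatorname{Gap}_t\ge\frac{\kappa\gamma}{16}\qquad\text{for all }t\le T+1 .
$$
*This remains true if the action pairs before round $t$ are chosen by an arbitrary adaptive rule.*

Summing over $t$ gives $\mathfrak R_T(\mathcal P_z)\ge\kappa\gamma T/16$. The last sentence of the theorem shows that free exploration does not remove the obstruction. The proof is in Section B.1.

**Theorem 2 (Lower bound for continuous covariates).** *Let $d\ge2$ and $z=(1,u)$, where $u\in\mathbb R^{d-1}$ is bounded and has a density bounded away from zero on some ball. There is a constant $c>0$, depending only on $\mathcal P_z$, such that for all $m,k,T$,*
$$
\mathfrak R_T(\mathcal P_z)\ \ge\ c\,\min\big\{T,\ n^{\frac1{d+1}}T^{\frac d{d+1}},\ \sqrt{mkT}\big\}.
$$
*Moreover, any pair of policies output after $T$ rounds has worst-case expected gap at least $c\psi_0/T$. Both claims hold on a family of games that differ only in their intercepts.*

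With $p=d-1$ covariates, the middle term is $n^{1/(p+2)}T^{(p+1)/(p+2)}$. This is the rate for $n$-armed bandits with Lipschitz mean rewards (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Here it arises although the dependence on the covariates is linear and fully known. The covariates hide no information. They only increase the number of entries on which the equilibrium depends. The proof is in Section B.2.

Adding a categorical covariate gives a bound with a universal constant.

**Theorem 3 (Lower bound in every dimension).** *Let $L=2\lceil\log_2\min\{m,k\}\rceil$. For all $m,k,d,T$,*
$$
\mathfrak R_T(m,k,d)\ \ge\ \frac{\psi}{1536\sqrt{\min\{d,L\}}}.
$$

The proof is in Section B.3.

### 4.2 Upper Bounds

**Theorem 4 (Nash gap of Algorithm 1).** *Under Assumption 2.1, Algorithm 1 satisfies*
$$
\mathbb E\operatorname{Gap}_t\le108\sqrt{D\Lambda^3/t}\qquad\text{for all }t\le T,
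$$
*with $D=mkd$. If $z\equiv1$, the same holds with $D=m+k$. The only properties of the rewards required are that, given the past, the context and the actions, $r_t$ has mean $M(z_t)_{i_tj_t}$ and second moment at most $2$.*

The case $z\equiv1$ is Theorem 1 of Zhang (2026), stated in expectation and with bounded rewards relaxed to a moment condition. We need this relaxation for the binned version. The proof is in Section C.1.

**Theorem 5 (Regret of the binned version).** *Under Assumption 2.1, there is a choice of bins, depending on $\mathcal P_z$ only through $\mathcal Z$, such that*
$$
\mathbb E\operatorname{Reg}(T)\le456\,T\,\big(n\Lambda^3/T\big)^{\frac1{d+1}}.
$$

No intercept is assumed here. The proof is in Section C.2.

### 4.3 The Minimax Rate

**Corollary 6 (Minimax regret and sample size).** *For all $m,k,d,T$,*
$$
\frac{\psi}{1536\sqrt{\min\{d,L\}}}\ \le\ \mathfrak R_T(m,k,d)\ \le\ 456\,\Lambda^{3/2}\,\psi .
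$$
*For each fixed $\mathcal P_z$ as in Theorem 2, $\mathfrak R_T(\mathcal P_z)=\widetilde\Theta(\psi_0)$. For such $\mathcal P_z$ and all sufficiently small $\varepsilon$, the number of rounds needed to output policies with expected gap at most $\varepsilon$ is*
$$
\widetilde\Theta\Big(\min\Big\{\frac{m+k}{\varepsilon^{\,d+1}},\ \frac{mk}{\varepsilon^2}\Big\}\Big).
$$

Thus one of two simple approaches is always nearly optimal: ignore linearity and bin the contexts, or pay for every coefficient. The table shows the two regimes for $m=k=n$ and $T\ge n$, without logarithmic factors.

| $d$ | Regret at moderate horizons | Crossover | Regret afterwards |
|---|---|---|---|
| $1$ (no covariate) | $n^{1/2}T^{1/2}$ | none | $n^{1/2}T^{1/2}$ |
| $2$ | $n^{1/3}T^{2/3}$ | $T=n^4$ | $nT^{1/2}$ |
| $3$ | $n^{1/4}T^{3/4}$ | $T=n^3$ | $nT^{1/2}$ |
| $4$ | $n^{1/5}T^{4/5}$ | $T=n^{8/3}$ | $nT^{1/2}$ |

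**Corollary 7 (Best bounds of product form).** *Fix $d\ge2$ and let $m=k=n$. The bound $\mathfrak R_T(n,n,d)=\widetilde O(n^aT^{1/2})$ holds uniformly in $n$ and $T$ if and only if $a\ge1$. The bound $\mathfrak R_T(n,n,d)=\widetilde O(n^aT^{3/4})$ holds uniformly if and only if*
$$
a\ge\max\Big\{\frac14,\ \frac{d-2}{2d-2}\Big\}.
$$

The guarantee for OnGameLearn has the second form with $a=1$. Its simulations use $d=3$ and its hotel application uses $d=4$. In those dimensions the optimal exponents are $\frac14$ and $\frac13$. Both corollaries are proved in Section C.3.

## 5 Conclusion

We determined the minimax Nash-gap regret of online contextual matrix games up to logarithmic factors. Contexts change the problem substantially. One covariate replaces the sum of the action counts by their product, and at moderate horizons the linear model has a nonparametric rate.

Three questions remain. The logarithmic factors are not sharp. When $\mathcal P_z$ is unknown, the bound proved in Section A.2 loses a factor $\sqrt d$ in the last regime. Finally, Algorithm 1 integrates over $\mathcal P_z$ in each round, and we have not addressed its computational cost.

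---

# Supplementary Material

Section A discusses two variants of the model. Sections B and C prove the lower and upper bounds. Section D contains one auxiliary lemma.

## A Discussion

### A.1 Unique Equilibria

Xiang, Wang and Cai (2026) assume unique equilibria for their inference results. Our lower bounds persist, with constants halved, if the equilibrium must be unique for $\mathcal P_z$-almost every context.

The value $\operatorname{val}(A)$ is Lipschitz in $A$, and hence differentiable at almost every $A$. The function
$$
\xi\mapsto\operatorname{val}(A+\xi\mathbf 1_k^\top)=\min_{x\in\Delta_m}\big\{\xi^\top x+\max_j(A^\top x)_j\big\}
$$
is concave, and every optimal row strategy of $A$ is a supergradient at $\xi=0$. At a point of differentiability, the optimal row strategy is therefore unique. The same argument applies to the column player.

There are finitely many $\theta$. By Fubini's theorem, there is a constant matrix $E$, with entries at most $\kappa\gamma/64$ in absolute value, such that every $M_\theta(z)+E$ has a unique equilibrium for almost every $z$. The payoffs stay in $[-1,1]$. Since $E$ does not depend on $\theta$, it does not change the information in the rewards. It changes each gap by at most $\kappa\gamma/32$, which is half the bound in Theorem 1.

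### A.2 Unknown Context Distribution

Suppose that only $\mathcal Z$ is known. The lower bounds and Theorem 5 are unaffected. The optimistic method of Bai and Jin (2020) can replace Theorem 4, as follows.

By John's theorem, choose coordinates in which $\|z\|_2\le1$ on $\mathcal Z$ and $\|\beta^{ij}\|_2\le\sqrt d$. Let $W_{ij}$ be the identity plus the sum of $zz^\top$ over past plays of $(i,j)$, and let $\widetilde\beta^{ij}$ be the corresponding ridge estimate. We use Theorem 2 and Lemma 11 of Abbasi-Yadkori, Pál and Szepesvári (2011). With a union bound, the first shows that with probability at least $1-1/T$, for all rounds and all pairs,
$$
\|\widetilde\beta^{ij}-\beta^{ij}\|_{W_{ij}}\le\zeta:=\sqrt d+\sqrt{2\log(mkT)+d\log(1+T)}.
$$
The second gives $\sum_{t\le T}z_t^\top W_{i_tj_t}^{-1}z_t\le2mkd\log(1+T)$.

In round $t$, put $\widetilde M_{ij}=z_t^\top\widetilde\beta^{ij}$ and $\Gamma_{ij}=\zeta(z_t^\top W_{ij}^{-1}z_t)^{1/2}$. Play a Nash equilibrium $(x,y)$ of the bimatrix game in which the row player minimizes $x^\top(\widetilde M-\Gamma)y$ and the column player maximizes $x^\top(\widetilde M+\Gamma)y$. On the event above, $\operatorname{Gap}_t\le2x^\top\Gamma y$, which is the conditional mean of $2\Gamma_{i_tj_t}$. By Cauchy–Schwarz,
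$$
\mathbb E\operatorname{Reg}(T)\le2+2\zeta\sqrt{2mkdT\log(1+T)}=\widetilde O(d\sqrt{mkT}).
$$
Hence all our rates for fixed $d$ hold without knowledge of $\mathcal P_z$.

## B Proof of the Lower Bounds

### B.1 Nash Gap in Guarded Games (Theorem 1)

**Step 1: a small gap requires weight on the hidden row.** Let $z\in C_{aw}$, suppose that $\theta_{aw}=i\ne0$, and write $A=M_\theta(z)$. Consider the row strategy with mass $\frac34$ on candidate $i$ and mass $\frac14$ on guard $a$.

- Against column $a$, its loss is $-\frac34\gamma$, because $S_{aa}=0$.
- Against any other column $b\le K$, its loss is at most $\frac14S_{ab}(z)\le-\frac34\gamma$, because candidate entries are nonpositive.
- Against the remaining columns, its loss is $-\frac12\le-\frac34\gamma$.

Hence $\min_{i'}(Ay)_{i'}\le-\frac34\gamma$ for every $y$. When $m=2$, the pure row $i$ gives the same conclusion.

In column $a$, the entry in row $i$ is $-\gamma$. Every other entry of that column is nonnegative, since $S_{ba}(z)\ge3\gamma$ for $b\ne a$. Thus $(A^\top x)_a\ge-\gamma x_i$ for every $x$, and
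$$
\operatorname{Gap}_A(x,y)\ge\gamma\big(\tfrac34-x_i\big). \tag{B.1}
$$

**Step 2: the data carry little information about a typical cell.** Fix $t\le T+1$. For a cell index $c=(a,w)$ and $i\in\{0,\dots,N\}$, let $\mathbb P_{c,i}$ be the law of the history before round $t$ given $\theta_c=i$. The history includes the algorithm's random seed. For $i\in[N]$, let $T_{c,i}$ count the rounds before $t$ in which $(i,a)$ was played and $\chi_w=1$.

Fix the other coordinates of $\theta$. Changing $\theta_c$ from $0$ to $i$ shifts the mean reward by $\gamma$ in exactly the rounds counted by $T_{c,i}$. Apply the chain rule for relative entropy, and then use joint convexity to average over the other coordinates. This gives
$$
\operatorname{KL}(\mathbb P_{c,0}\,\|\,\mathbb P_{c,i})\le\frac{\gamma^2}2\,\mathbb E_{c,0}T_{c,i}\le\gamma^2\,\mathbb E\,T_{c,i}.
$$
The last step uses $\mathbb P(\theta_c=0)=\frac12$. Each round is counted by at most one $T_{c,i}$, so
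$$
\sum_c\sum_{i=1}^N\operatorname{KL}(\mathbb P_{c,0}\,\|\,\mathbb P_{c,i})\le\gamma^2T. \tag{B.2}
$$

**Step 3: averaging over cells.** Let $F_{c,i}=\mathbb E_z[x_t(z)_i\mid z\in C_c]$. This is a $[0,1]$-valued function of the history, and $\sum_{i\le N}F_{c,i}\le1$. Pinsker's inequality gives
$$
\mathbb E_{c,i}F_{c,i}\le\mathbb E_{c,0}F_{c,i}+\sqrt{\operatorname{KL}(\mathbb P_{c,0}\,\|\,\mathbb P_{c,i})/2}.
$$
By Jensen's inequality and (B.2),
$$
\frac1{NKQ}\sum_c\sum_{i=1}^N\mathbb E_{c,i}F_{c,i}\le\frac1N+\sqrt{\frac{\gamma^2T}{2NKQ}}\le\frac12+\frac18 .
$$
The gap is nonnegative, the cells are disjoint, and $z_t$ is independent of $\theta$ and the history. By (1) and (B.1),
$$
\mathbb E\operatorname{Gap}_t\ge\sum_c\sum_{i=1}^N\frac{\kappa}{KQ}\cdot\frac1{2N}\,\mathbb E\big[\operatorname{Gap}_t\mid z_t\in C_c,\ \theta_c=i\big]
\ge\frac{\kappa\gamma}2\Big(\frac34-\frac58\Big)=\frac{\kappa\gamma}{16}.\qquad\square
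$$

### B.2 Lower Bound for Continuous Covariates (Theorem 2)

Recall that $m\ge k$. Put $p=d-1$ and $\varepsilon_0=\psi_0/T\le1$. The definition of $\psi_0$ and the inequality $m\le2N$ give
$$
T\varepsilon_0^2\le2N\min\{\varepsilon_0^{-p},\,k\}. \tag{B.3}
$$

An invertible affine change of $u$ leaves the model unchanged. We may therefore assume that $u\in[-R,R]^p$ and that its density is at least $\rho>0$ on $[-1,1]^p$. Here $R$ and $\rho$ depend only on $\mathcal P_z$. Use the layout (3) with
$$
Q=1,\qquad G=\Big\lfloor\min\big\{\varepsilon_0^{-1},(k/2)^{1/p}\big\}\Big\rfloor,\qquad K=G^p,\qquad\gamma=\frac{2^{-p/2}\varepsilon_0}{24R}.
$$
Then $1\le K\le k/2$, and (4) holds. Each cell has volume $G^{-p}=1/K$, so (1) holds with $\kappa=\rho$.

Since $\lfloor\xi\rfloor\ge\xi/2$ for $\xi\ge1$, we have $K\ge2^{-p-1}\min\{\varepsilon_0^{-p},k\}$. By (B.3), $T\varepsilon_0^2\le2^{p+2}NK$, and therefore $32T\gamma^2\le\frac{128}{576}NK\le NK$.

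Theorem 1 now gives $\mathbb E\operatorname{Gap}_t\ge c\,\varepsilon_0$ for all $t\le T+1$, with $c=\rho\,2^{-p/2}/(384R)$. Summing over $t\le T$ proves the first claim, and taking $t=T+1$ proves the second. Because $Q=1$, the parameter $\theta$ enters (2) only through the intercepts. $\square$

### B.3 Lower Bound in Every Dimension (Theorem 3)

Write $d=Q+p$. Let the first $Q$ coordinates of $z$ form a uniformly random standard basis vector, and let $\chi_w$ be the $w$-th coordinate. Let the last $p$ coordinates be an independent vector $u$. With probability $\frac12$, $u$ is uniform on the $K$ chosen centers, and otherwise it is uniform on $[-1,1]^p$. Then $\mathbb E(zz^\top)$ is positive definite. Whenever (4) holds with $R=1$, the construction (3) is a layout with $\kappa=\frac12$.

**Case 1: any $d$.** With $\varepsilon_0=\psi_0/T$, take
$$
Q=1,\qquad p=d-1,\qquad G=\lceil\varepsilon_0^{-1}\rceil,\qquad K=\min\{G^p,\lfloor k/2\rfloor\},\qquad\gamma=\varepsilon_0/48 .
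$$
If $p=0$, there is one cell, equal to $\mathcal Z$. Since $G\le2/\varepsilon_0$, condition (4) holds. Also $K\ge\frac13\min\{\varepsilon_0^{-p},k\}$. Inequality (B.3) gives $T\varepsilon_0^2\le6NK$, so $32T\gamma^2\le NK$. By Theorem 1,
$$
\mathfrak R_T(m,k,d)\ge\frac{\psi_0}{1536}\ge\frac{\psi}{1536\sqrt d}.
$$

**Case 2: $d\ge L$.** Take
$$
p=\lceil\log_2k\rceil,\qquad Q=d-p\ge d/2,\qquad G=2,\qquad K=\lfloor k/2\rfloor,\qquad\gamma=\frac{\psi}{48T}.
$$
Then $K\le G^p$, and (4) holds because $\gamma\le\frac1{48}$. Moreover, $32T\gamma^2\le mkd/72$, while $NKQ\ge mkd/12$. Theorem 1 gives $\mathfrak R_T(m,k,d)\ge\psi/1536$.

Use Case 1 when $d<L$ and Case 2 otherwise. $\square$

## C Proof of the Upper Bounds

### C.1 Nash Gap of Algorithm 1 (Theorem 4)

We have $\tau\le2/\Lambda\le1$ and $\eta\le\frac12$. An epoch divides each coordinate of $x^h$ and $y^h$ by at most $4$, and $4^h\le T^2$. Hence, throughout epoch $h$,
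$$
1\le X_i/x_i^h\le4mT^2,\qquad1\le Y_j/y_j^h\le4kT^2. \tag{C.1}
$$
In particular, every $\Sigma_{ij}$ is invertible. Write $\mathbb E_t$ for expectation given the history before round $t$. All quantities in steps (a) and (b) of the algorithm are determined by that history.

**Step 1: moments of the estimator.** At context $z_t$, the pair $(i,j)$ is drawn with probability $X_iY_j/s^2$. Since $s^2\le16$ and rewards have second moment at most $2$, (5) gives, for each fixed $z$,
$$
\mathbb E_t\widehat M(z)_{ij}=z^\top\Sigma_{ij}^{-1}\Sigma_{ij}\beta^{ij}=M(z)_{ij},\qquad
\mathbb E_t\widehat M(z)_{ij}^2\le32\,v_{ij}(z).
$$
At most one entry of $\widehat M(z)$ is nonzero. Therefore $\mathbb E_t(\widehat M\nu)_i^2\le\sigma_i^2$ and $\mathbb E_t(\widehat M^\top\mu)_j^2\le\varsigma_j^2$.

**Step 2: the target $g_h$ controls the gap.** Fix $z\in\mathcal Z$ and put $A=M(z)$. We claim that, with probability at least $1-1/T$,
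$$
\operatorname{Gap}_A(x_t(z),y_t(z))\le2g_h(z)\quad\text{for every epoch $h$ and every round $t$ in it.} \tag{C.2}
$$
The argument follows the variance absorption of Zhang (2026).

Write the row update as $U_i^+=U_if_iX_i/X_i^+$. By Step 1 and Lemma 1 in Section D,
$$
f_i\ge\tfrac12,\qquad\mathbb E_tf_i\le1-\eta(A\nu)_i+8\eta^2\sigma_i^2,\qquad\mathbb E_t[1/f_i]\le e^{\eta(A\nu)_i}.
$$
Since $X_i/X_i^+=1-\alpha\mu_i/X_i^+$, the first two inequalities give $\mathbb E_t\|U^+\|_1\le e^{\lambda}\|U\|_1$, where
$$
\lambda=-\eta\,\mu^\top A\nu+8\eta^2\sum_i\mu_i\sigma_i^2-\frac\alpha2\sum_i\frac{\mu_i^2}{X_i^+}.
$$
In the same way, $\mathbb E_t\|V^+\|_1\le e^{\lambda'}\|V\|_1$, where
$$
\lambda'=\eta\,\mu^\top A\nu+8\eta^2\sum_j\nu_j\varsigma_j^2-\frac\alpha2\sum_j\frac{\nu_j^2}{Y_j^+}.
$$
Multiplying (6) by $\alpha/(2\tau^2)$ shows that $\lambda+\lambda'\le0$.

Let sums and products without indices run over the completed rounds of the current epoch. The processes
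$$
\frac{\|U\|_1}m\,e^{-\sum\lambda}\qquad\text{and}\qquad\prod\frac{e^{-\eta(A\nu)_i}}{f_i}\quad(i\in[m])
$$
are nonnegative supermartingales starting at $1$, as are their $k+1$ column analogues. Put $\delta=1/(2mkT^2)$. By Ville's inequality, each process ever exceeds $1/\delta$ with probability at most $\delta$. There are $m+k+2\le2mk$ processes per epoch and at most $T$ epochs. With probability at least $1-1/T$, none of them exceeds $1/\delta$.

Work on this event. The ratio corrections telescope, so $U_i=(x_i^h/X_i)\prod f_i$, and similarly for $V_j$. By (C.1), for all $i$ and $j$,
$$
\frac{\delta^2}{16mkT^4}\exp\Big(\sum\eta\big[(A^\top\mu)_j-(A\nu)_i\big]\Big)\le U_iV_j\le\|U\|_1\|V\|_1\le\frac{mk}{\delta^2}.
$$
The sum in the exponent is thus at most $\log(256\,m^6k^6T^{12})\le\Lambda$. Multiply by $\tau$, and use $X=x^h+\sum\alpha\mu$ and $Y=y^h+\sum\alpha\nu$. We obtain
$$
s\cdot\operatorname{Gap}_A(X/s,Y/s)\le\operatorname{Gap}_A(x^h,y^h)+g_h .
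$$
Suppose that $\operatorname{Gap}_A(x^h,y^h)\le g_h$, which is true for $h=0$. Then the gap is at most $2g_h$ throughout the epoch, and at most $g_h/2$ if $s=4$. In either case of step 3 of the algorithm, $\operatorname{Gap}_A(x^{h+1},y^{h+1})\le g_{h+1}$. Induction proves (C.2).

**Step 3: the constraints (6) rarely bind.** Let $I_t(z)$ be the indicator that one of the inequalities in (6) is an equality in round $t$. We claim that, for every history and every epoch,
$$
\sum_{t\text{ in the epoch}}\mathbb E_z[\tau^2I_t]\le342\,D\Lambda. \tag{C.3}
$$

*The case $D=mkd$.* Suppose that the first inequality in (6) is an equality. Using $\nu_j^2\le Y_j^+\sum_l\nu_l^2/Y_l^+$ in the definition of $\sigma_i^2$ gives
$$
\frac{\tau^2}{512}\le\sum_{i,j}\alpha\mu_iY_j^+v_{ij}\le\sum_{i,j}(X_i^+Y_j^+-X_iY_j)\,v_{ij}.
$$
By symmetry, the outer inequality also holds when the second inequality in (6) is an equality.

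Let $\Sigma_{ij}^+$ be defined from $X^+$ and $Y^+$. Let $H$ be block diagonal, with blocks $\Sigma_{ij}^{-1/2}(\Sigma_{ij}^+-\Sigma_{ij})\Sigma_{ij}^{-1/2}$. Then $H\succeq0$, and integrating the last display gives $\operatorname{tr}H\ge\mathbb E_z[\tau^2I_t]/512$. In this round, the potential $\sum_{i,j}\log\det\Sigma_{ij}$ increases by
$$
\log\det(I+H)\ge\log(1+\operatorname{tr}H)\ge\mathbb E_z[\tau^2I_t]/1024 .
$$
By (C.1), its total increase over the epoch is at most $mkd\log(16mkT^4)\le mkd\Lambda/3$. This proves (C.3).

*The case $z\equiv1$ and $D=m+k$.* Now $v_{ij}=1/(X_iY_j)$. Use the potential $\sum_i\log X_i+\sum_j\log Y_j$, which never decreases. If the first inequality in (6) is an equality, then
$$
512\,\alpha\sum_i\frac{\mu_i}{X_i}\sum_j\frac{\nu_j^2}{Y_j}=\tau^2\sum_j\frac{\nu_j^2}{Y_j^+}.
$$
Hence either $Y_j^+>2Y_j$ for some $j$, or $\alpha\sum_i\mu_i/X_i\ge\tau^2/1024$. In both cases the potential increases by at least $\tau^2/2048$. The second inequality in (6) is symmetric. By (C.1), the total increase is at most $(m+k)\Lambda/6$, which proves (C.3).

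**Step 4: the targets shrink in mean square.** Consider a completed epoch $h$, and let $J(z)$ be the indicator that $s(z)<4$ at its end. If $J(z)=1$, the maximality of $\alpha$ implies that every round had $\alpha=\tau/2$ or $I_t=1$. At most $6/\tau$ rounds are of the first kind, because the steps sum to less than $3$. Hence
$$
2^h\tau^2J\le6+\sum_t\tau^2I_t .
$$
Integrating and using (C.3) gives $\mathbb E_z[g_h^2J]\le350D\Lambda^32^{-h}$. Since $g_{h+1}=g_h/2$ wherever $J=0$,
$$
\mathbb E_zg_{h+1}^2\le\tfrac14\,\mathbb E_zg_h^2+350D\Lambda^32^{-h}.
$$
By induction from $g_0=2$, we have $\mathbb E_zg_h^2\le1400D\Lambda^32^{-h}$ for every history.

Finally, let $t$ lie in epoch $h$, so that $2^h>t/2$. The context $z_t$ is independent of the history. By (C.2) and Fubini's theorem,
$$
\mathbb E\operatorname{Gap}_t\le2\sqrt{2800D\Lambda^3/t}+2/T\le108\sqrt{D\Lambda^3/t}.\qquad\square
$$

### C.2 Regret of the Binned Version (Theorem 5)

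Put $\varepsilon=(n\Lambda^3/T)^{1/(d+1)}$. If $\varepsilon>\frac16$, the claim follows from $\operatorname{Reg}(T)\le2T$. Assume that $\varepsilon\le\frac16$.

**Step 1: the bins.** Define
$$
\|v\|_*=\sup\big\{|v^\top\beta|:\ |z^\top\beta|\le1\text{ for all }z\in\mathcal Z\big\}.
$$
This is a norm on $\mathbb R^d$, because $\mathcal Z$ is bounded and spans $\mathbb R^d$. We have $\|z\|_*\le1$ on $\mathcal Z$, and $|M(v)_{ij}|\le\|v\|_*$ for all $v$.

Let $\omega_1,\dots,\omega_B$ be a maximal $6\varepsilon$-separated subset of the unit sphere of this norm. The open balls of radius $3\varepsilon$ around these points are disjoint and lie between the spheres of radii $1\pm3\varepsilon$. Comparing volumes gives
$$
B\le\frac{(1+3\varepsilon)^d-(1-3\varepsilon)^d}{(3\varepsilon)^d}\le2d\,(2\varepsilon)^{-(d-1)}\le2\varepsilon^{-(d-1)}.
$$
Assign $z\in\mathcal Z$ to the first bin $b$ for which $\big\|z-\|z\|_*\,\omega_b\big\|_*\le6\varepsilon$. Such a bin exists by maximality.

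**Step 2: approximation within a bin.** For a bin of positive probability, let $\bar z_b$ and $\bar\rho_b$ be the conditional means of $z$ and $\|z\|_*$. Then $\|\bar z_b-\bar\rho_b\omega_b\|_*\le6\varepsilon$. By homogeneity and the Lipschitz property of the gap, every fixed pair $(x,y)$ satisfies
$$
\mathbb E_z\big[\operatorname{Gap}_{M(z)}(x,y)\mid\text{bin }b\big]\le\bar\rho_b\operatorname{Gap}_{M(\omega_b)}(x,y)+12\varepsilon\le\operatorname{Gap}_{M(\bar z_b)}(x,y)+24\varepsilon .
$$

**Step 3: summing over bins.** Condition on the sequence of bin labels, and let $T_b$ be the number of visits to bin $b$. The copy of Algorithm 1 in that bin uses horizon $T$ and ignores the context. Its rewards have conditional means given by $M(\bar z_b)$ and second moments at most $2$. By Theorem 4, its expected regret in the game $M(\bar z_b)$ is at most $216\sqrt{2n\Lambda^3T_b}$. By Cauchy–Schwarz and the identity $n\Lambda^3=T\varepsilon^{d+1}$,
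$$
\mathbb E\operatorname{Reg}(T)\le216\sqrt{2n\Lambda^3BT}+24\varepsilon T\le456\,\varepsilon T.\qquad\square
$$

### C.3 The Minimax Rate (Corollaries 6 and 7)

Summing Theorem 4 over $t$ gives regret at most $216\sqrt{mkd\Lambda^3T}$. Together with Theorem 5 and the trivial bound $2T$, this gives $\mathfrak R_T(\mathcal P_z)\le456\Lambda^{3/2}\psi$ for every $\mathcal P_z$. The lower bounds in Corollary 6 are Theorems 2 and 3.

For the sample size, the policies of a uniformly random round have expected gap $\mathbb E\operatorname{Reg}(T)/T$, which gives the upper bound. Conversely, let $\varepsilon<c$, with $c$ from Theorem 2. An expected gap of at most $\varepsilon$ then requires $(n/T)^{1/(d+1)}\le\varepsilon/c$ or $\sqrt{mk/T}\le\varepsilon/c$. This gives the lower bound.

For Corollary 7, let $m=k=n$. As a function of $T$, $\psi_0$ consists of three powers, with breakpoints at $T=n$ and $T=n^{2d/(d-1)}$. The ratio $\psi_0/T^{1/2}$ has maximum $n$, attained at the second breakpoint. The ratio $\psi_0/T^{3/4}$ is largest at one of the two breakpoints, where it equals $n^{1/4}$ and $n^{(d-2)/(2d-2)}$, respectively. Both breakpoints are polynomial in $n$, so logarithmic factors cannot compensate for a smaller exponent. $\square$

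## D Auxiliary Results

**Lemma 1 (Clipped multiplicative update).** *Let $\xi$ be a random variable with $\mathbb E\xi=a\in[-\frac12,\frac12]$ and $\mathbb E\xi^2\le b$. Then $f=(1-\operatorname{clip}(\xi))(1+5b)$ satisfies*
$$
f\ge\tfrac12,\qquad\mathbb Ef\le1-a+8b,\qquad\mathbb E[1/f]\le e^a .
$$

*Proof.* Write $\bar\xi=\operatorname{clip}(\xi)$. The first claim is immediate. We have $|\xi-\bar\xi|=(|\xi|-\frac12)_+\le\xi^2/2$, so $|\mathbb E\bar\xi-a|\le b/2$. Since $1-\bar\xi\le\frac32$,
$$
\mathbb Ef\le1-a+\tfrac12b+\tfrac{15}2b=1-a+8b .
$$
Finally, $1/(1-\bar\xi)\le1+\bar\xi+2\bar\xi^2$. Because $1+a\ge\frac12$,
$$
\mathbb E\frac1{1-\bar\xi}\le1+a+\tfrac52b\le(1+a)(1+5b).
$$
Dividing by $1+5b$ gives $\mathbb E[1/f]\le1+a\le e^a$. $\square$
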